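# Computational Limits of the Focal-Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

The focal-entropy is convex in the predicted distribution, but it is not convex in the logits through which classifiers are trained. We determine exactly what this costs. Suppose that the labels have distribution $P$ and that some linear softmax model has focal risk at most $c$. We give a formula $\Gamma(P,c)$ for the smallest risk that a polynomial-time learner can guarantee. Clipping the logit gradient at one and then recalibrating attains it. No polynomial-time learner does better, *whatever kind of predictor it outputs*, unless noisy $k$-sparse parities can be learned in time $n^{o(k)}$. For statistical query learners the lower bound is unconditional. The formula holds for every monotone Lipschitz loss of the true-class log-odds. For the focal-loss it yields a sharp transition in class imbalance, at about $81:1$ when $\gamma=2$. Beyond this ratio, a linear model can improve on the featureless predictor while no efficient learner can. Our main tool is a new fact in approximation theory: the parity of $k$ bits is a product of two Boolean functions, each within $o(1)$ in $L_1$ of a polynomial of degree $o(k)$.

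## 1 Introduction

A loss function determines both what a classifier should predict and how hard that classifier is to find. For the log-loss both matters are settled. The best prediction is the true distribution, and the best linear softmax model solves a convex program. Under class imbalance, the log-loss is often replaced by the following loss of Lin et al. (2017).

**Definition 1 (Focal-loss and focal-entropy).** For $\gamma\ge0$, $p\in(0,1]$, and distributions $P,Q$ on the labels, let
$$
\mathsf L_\gamma(p)=(1-p)^\gamma\log\frac1p,\qquad H_\gamma(P,Q)=\sum_yP(y)\,\mathsf L_\gamma(Q(y)).
$$

Shah, Cardone and Dytso (2026) settled the first matter for this loss. They proved that $H_\gamma(P,\cdot)$ is convex with a unique minimizer $P^\star_\gamma$, and they described this minimizer through the function $\phi_\gamma(p)=-p\,\mathsf L_\gamma'(p)$. In particular, the initial rise of $\phi_\gamma$ can make $P_\gamma^\star$ *over-suppress* very small probabilities. Their motivating question was how the focal term changes the optimization problem. We address that question when the prediction must be learned from features.

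**Definition 2 (Risk and efficient learner).** Let $(X,Y)\in\mathbb Q^d\times[K]$, where the entries of $X$ have at most $b$ bits. For a loss $\mathsf L$ and a predictor $f:\mathbb Q^d\to\mathbb R^K$, let
$$
R(f)=\mathbb E\big[\mathsf L(\sigma_Y(f(X)))\big],\qquad \mathrm{OPT}=\inf_{f\text{ affine}}R(f),
$$
where $\sigma$ is the softmax. An *efficient learner* is a randomized algorithm that draws independent samples, runs in time $\mathrm{poly}(d,b)$, and outputs an arbitrary predictor $\hat f$ that can be evaluated in time $\mathrm{poly}(d,b)$.

This includes any neural network trained for polynomial time. We find the smallest risk that such a learner can guarantee when $\mathrm{OPT}\le c$. The answer is expressed through the minimum focal-entropy, and its excess over $c$ is caused by the same rise of $\phi_\gamma$ that causes over-suppression.

### 1.1 Notation

The number of classes $K\ge2$ is fixed, and $\log$ has base $e$. For $z\in\mathbb R^K$, let
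$$
s_y(z)=\log\sum_{j\ne y}e^{z_j-z_y},\qquad\text{so that}\qquad\sigma_y(z)=\frac1{1+e^{s_y(z)}} .
$$
The function $s_y$ is convex, its partial derivatives lie in $[-1,1]$, and $s_y(z-\xi\mathbf e_y)=s_y(z)+\xi$.

A function $g$ on $\{\pm1\}^k$ is identified with its multilinear extension $\sum_T\hat g(T)\prod_{j\in T}x_j$. We write $\|g\|_1=\mathbb E|g|$ under the uniform distribution, and $\chi_k(x)=x_1\cdots x_k$.

### 1.2 Literature Review

Most theory for the focal-loss concerns its unconstrained minimizer and its calibration (Mukhoti et al., 2020; Charoenphakdee et al., 2021; Komisarenko and Kull, 2024; Shah et al., 2026). Zhou et al. (2022) studied its landscape when the features are free variables. These works do not address computational complexity.

For the zero-one loss, NP-hardness is known when the output is a halfspace (Guruswami and Raghavendra, 2009) or a function of constantly many halfspaces (Ghoshal and Saket, 2019). Hardness for arbitrary outputs was proved by Daniely (2016) from random XOR formulas and by Tiegel (2023) from lattice problems. Diakonikolas et al. (2022) ruled out constant-factor approximations for a single neuron under the square loss. For nonconvex Lipschitz losses with norm constraints, Zhang et al. (2015) gave approximation schemes and a hardness result. To our knowledge, the exact limit for arbitrary efficient learners was not known for any nonconvex classification loss of linear growth.

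Our reduction follows Daniely's plan of writing low-degree polynomials as linear functions of monomial features. His polynomial agrees with parity on most inputs, which suffices for a bounded loss. The focal-loss also charges for the size of the errors, and $\|\chi_k-g\|_1\ge1$ whenever $\deg g<k$. Theorem 2 overcomes this obstacle.

Several other ingredients have precedents. The starting point for Theorem 2 is that approximation in $L_1$ can be cheaper than in $L_2$, as Malykhin (2022) showed for Walsh functions, building on Alman and Williams (2017). Complex noise parameters on the cube are used by Eskenazis and Ivanisvili (2020). Our amplification uses the recursion of Moore and Shannon (1956). Our learner combines loss-level gradient clipping (Menon et al., 2020) with histogram binning (Zadrozny and Elkan, 2001).

### 1.3 Paper Outline and Contributions

Section 2 studies the focal-loss as a function of the logits. Proposition 1 identifies its convex envelope, which leads to the definition of $\Gamma$.

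Section 3 contains the main results. Theorem 1 shows that $\Gamma$ is the exact limit of efficient learning, and Theorem 2 is the factorization of parity.

Section 4 studies this limit. Corollary 1 gives the optimal excess risk and a dichotomy between tractable and intractable losses. Proposition 2 locates the transition in class imbalance. Proposition 3 shows that the same gap measures what the focal-loss can extract from features that the cross-entropy ignores.

Section 5 evaluates the constants, and Section 6 concludes. The remaining proofs are in the appendix.

## 2 Focal-Loss: Properties in the Logit Domain

**Definition 3 (Admissible loss).** A loss $\mathsf L$ is *admissible* if $\ell(s)=\mathsf L(1/(1+e^s))$ is nondecreasing and Lipschitz, with $\ell(-\infty)=0$. We write $\underline\ell$ for the largest convex minorant of $\ell$, and $\underline{\mathsf L}(p)=\underline\ell(\log\frac{1-p}p)$.

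Since $\underline\ell$ is convex and $0\le\underline\ell\le\ell$, the loss $\underline{\mathsf L}$ is also admissible. For the focal-loss, the derivative $\ell_\gamma'(s)$ at $p=1/(1+e^s)$ equals
$$
\psi_\gamma(p)=(1-p)\phi_\gamma(p)=(1-p)^\gamma\Big(1-p+\gamma p\log\frac1p\Big).\tag{1}
$$
If $\phi_\gamma$ were nonincreasing, then $\ell_\gamma$ would be convex. The following proposition (proof in Appendix A.1) describes the actual shape.

**Proposition 1.** *For $\gamma>0$, the focal-loss is admissible and has the following properties.*

1. *The equation $\psi_\gamma(p)=1$ has a unique root $\tau_\gamma\in(0,1)$, and $\tau_\gamma<\frac12$. The function $\psi_\gamma$ exceeds one on $(0,\tau_\gamma)$ and decreases on $[\tau_\gamma,1)$.*
2. *We have $\underline\ell_\gamma'=\min\{\ell_\gamma',1\}$. With $\Delta_\gamma=\log\frac{1-\tau_\gamma}{\tau_\gamma}-\mathsf L_\gamma(\tau_\gamma)$,*
$$
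\underline{\mathsf L}_\gamma(p)=\begin{cases}\mathsf L_\gamma(p)&p\ge\tau_\gamma,\\ \log\frac{1-p}p-\Delta_\gamma&p<\tau_\gamma.\end{cases}
$$
3. *As $p$ decreases from $\tau_\gamma$ to $0$, the difference $\mathsf L_\gamma(p)-\underline{\mathsf L}_\gamma(p)$ increases strictly from $0$ to $\Delta_\gamma$.*

For an admissible loss, define two entropies and their gap by
$$
\mathsf H(P)=\inf_z\sum_yP(y)\ell(s_y(z)),\qquad
\underline{\mathsf H}(P)=\inf_z\sum_yP(y)\underline\ell(s_y(z)),\qquad
\mathsf G=\mathsf H-\underline{\mathsf H}.
$$
For the focal-loss, $\mathsf H(P)=H_\gamma(P,P_\gamma^\star)$. Both entropies are concave and vanish at point masses.

**Definition 4 (Computational limit).** For $c\ge0$, let
$$
\Gamma(P,c)=\sup\Big\{\sum_i\omega_i\mathsf H(P_i)\ :\ \sum_i\omega_iP_i=P,\ \ \sum_i\omega_i\underline{\mathsf H}(P_i)\le c\Big\},\tag{2}
$$
where the supremum is over finite mixtures of distributions on $[K]$.

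We need three elementary facts about admissible losses (proofs in Appendix A.2).

**Lemma 1 (Rounding).** *For every $\varepsilon>0$ there are finitely many rational hyperplanes in $\mathbb R^K$ and a map $r:\mathbb R^K\to\mathbb Q^K$, constant on each of their sign cells, such that*
$$
\ell(s_y(r(z)))\le\ell(s_y(z))+\varepsilon\quad\text{for all }z,y,
$$
*and the same holds for $\underline\ell$. In particular, $\mathsf H$ and $\underline{\mathsf H}$ are continuous.*

**Lemma 2.** *The function $\Gamma$ is jointly concave and nondecreasing in $c$. It is continuous in $c>0$ and satisfies $0\le\Gamma(P,c)\le\mathsf H(P)$. If $P$ is rational and $c>0$, the supremum in (2) is unchanged when we require all $\omega_iP_i(y)$ to be rational and the inequality to be strict.*

**Lemma 3 (Spreading).** *For $s\in\mathbb R$, $\varepsilon>0$ and all large $t$, there is $\Xi:\{\pm1\}^t\to\mathbb Q$ with $\mathbb E\,\Xi=0$ and $\mathbb E\,\ell(s+\Xi)\le\underline\ell(s)+\varepsilon$.*

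## 3 Focal-Entropy: Computational Properties

### 3.1 The Limit of Efficient Learning

A *noisy parity sample* for $S\subseteq[n]$ is a pair $(A,B)$. Here $A$ is uniform on $\{\pm1\}^n$, and $B$ equals $\prod_{j\in S}A_j$ with its sign flipped independently with probability $\eta$. For $|S|=k$, the known algorithms that recover $S$ take time $n^{\Omega(k)}$ (Grigorescu et al., 2011; Valiant, 2015). We use the standard conjecture that this is necessary; see, for example, Klivans and Kothari (2014).

**Assumption 1.** For every $\eta\in(0,\frac12)$ there is $\alpha>0$ such that, for infinitely many $k$, no randomized algorithm recovers every $S$ of size $k$ with probability $2/3$ in time $O(n^{\alpha k})$.

A *statistical query learner* (Kearns, 1998) makes at most $d^C$ adaptive queries, for some constant $C>0$. Each query is a function $\varphi$ with values in $[-1,1]$, and the answer is $\mathbb E\,\varphi(X,Y)$ up to an adversarial error of $d^{-C}$. The learner's computation and output are unrestricted.

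**Theorem 1.** *Fix an admissible loss and $\varepsilon>0$.*

1. *There is an efficient learner such that, for every distribution of $(X,Y)$, with $P$ the distribution of $Y$,*
$$
\mathbb E\,R(\hat f)\le\Gamma(P,\mathrm{OPT}+\varepsilon)+\varepsilon .
$$
2. *Fix a rational $P$ and $c>0$. Under Assumption 1, no efficient learner achieves*
$$
\mathbb E\,R(\hat f)\le\Gamma(P,c)-\varepsilon\tag{3}
$$
*on all distributions with $Y\sim P$, $X\in\{-1,0,1\}^d$ and $\mathrm{OPT}\le c$.*
3. *Unconditionally, no statistical query learner achieves (3) on all such distributions.*

By continuity in $c$, the bounds match. The learner in Part 1 fits a linear model with the convex loss $\underline\ell$ and bins its logits. In each bin it predicts an approximate minimizer for the empirical label distribution, which for the focal-loss plays the role of $P_\gamma^\star$.

Parts 1 and 3 are proved in Appendix B. The rest of this section proves Part 2.

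### 3.2 A Factorization of Parity

**Theorem 2.** *For every $\delta>0$ and all sufficiently large $k$, there are $h,h':\{\pm1\}^k\to\{\pm1\}$ and real polynomials $g,g'$ of degree at most $\delta k$ such that*
$$
hh'=\chi_k,\qquad\mathbb E\,h=0,\qquad\|h-g\|_1\le\delta,\qquad\|h'-g'\|_1\le\delta .
$$

**Remark 1.** The statement is false in $L_2$, since $gg'$ would then approximate $\chi_k$ in $L_1$ while being orthogonal to it. The approximation errors must therefore have a small mean and a large second moment.

We use the following bound, obtained by expanding the product. If the pairs $(V_l,V_l^\circ)$, $l\le t$, are independent, with $|V_l^\circ|\le1$ and $\mathbb E|V_l-V_l^\circ|\le\theta$, then
$$
\mathbb E\Big|\prod_lV_l-\prod_lV_l^\circ\Big|\le(1+\theta)^t-1.\tag{4}
$$

*Proof of Theorem 2.* Call $(a,a')\in[0,1)^2$ *attainable* if, for every accuracy $\varepsilon>0$ and all large $k$, there are Boolean $h,h'$ with $hh'=\chi_k$ and polynomials $g,g'$ with
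$$
\|h-g\|_1,\ \|h'-g'\|_1\le\varepsilon,\qquad\deg g\le(a+\varepsilon)k,\qquad\deg g'\le(a'+\varepsilon)k .
$$
Attainability is symmetric in $a$ and $a'$. Multiplying $h'$ and $g'$ by a new variable preserves the errors and raises $\deg g'$ by one. It therefore suffices to treat all large $k$ in an arithmetic progression, which may depend on $\varepsilon$. Note also that if $\deg g'<k$, then
$$
|\mathbb E\,h|=|\mathbb E[(h'-g')\chi_k]|\le\varepsilon.\tag{5}
$$

**Step 1: $(0.45,0.45)$ is attainable.** Let $k\equiv1\pmod4$ and $\Sigma=x_1+\dots+x_k$. Put
$$
h=\sqrt2\cos(\pi\Sigma/4),\qquad h'=\sqrt2\sin(\pi\Sigma/4).
$$
These functions are Boolean because $\Sigma$ is odd, and $hh'=\sin(\pi\Sigma/2)=\chi_k$. For $\zeta\in\mathbb C$, consider the entire function
$$
F(\zeta,x)=e^{k(1+\zeta^2)/20}\prod_{l=1}^k\frac{1+\zeta x_l}{\sqrt2}=\sum_{j\ge0}q_j(x)\zeta^j .
$$
Then $\deg q_j\le j$ and $F(\mathrm i,x)=e^{\mathrm i\pi\Sigma/4}=(h+\mathrm ih')/\sqrt2$.

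Let $|\zeta|^2=1.2$ and $u=|1-\zeta^2|\le2.2$. We have $2\operatorname{Re}\zeta^2=2.44-u^2$ and $(|1+\zeta|+|1-\zeta|)^2=2(2.2+u)$. By independence of the coordinates,
$$
\|F(\zeta,\cdot)\|_1^{2/k}=e^{(4.44-u^2)/20}\,\frac{2.2+u}4 .
$$
The logarithmic derivative in $u$ is $\frac1{2.2+u}-\frac u{10}\ge\frac1{4.4}-0.22>0$. The right side is thus largest at $u=2.2$, where it equals $1.1e^{-0.02}$. Cauchy's formula gives
$$
\|q_j\|_1\le1.2^{-j/2}\,(1.1e^{-0.02})^{k/2}.
$$
Since $\log1.1-0.02<0.076$ and $0.45\log1.2>0.082$, we obtain
$$
\sum_{j>0.45k}\|q_j\|_1=O(e^{-0.003k}).
$$
Take $g$ and $g'$ to be the real and imaginary parts of $\sqrt2\sum_{j\le0.45k}\mathrm i^jq_j$.

**Step 2: composition.** We claim that if $(a_0,a_0')$ and $(a,a')$ are attainable, then so is
$$
\big(a_0a,\ 1-(1-a_0')(1-a')\big).\tag{6}
$$
Fix $h_0,h_0',g_0,g_0'$ on $m$ variables for the first pair, with accuracy $\varepsilon_0$. Then choose $\varepsilon_1<1-a'$, and for any large $k$ take $h,h',g,g'$ for the second pair with accuracy $\varepsilon_1$.

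Split $mk$ variables into blocks $x^1,\dots,x^m$. For $j\in[m]$, write $h_j=h(x^j)$, and similarly for $h_j',g_j,g_j'$. Define
$$
\tilde h=h_0(h_1,\dots,h_m),\qquad\tilde h'=h_0'(h_1,\dots,h_m)\prod_{j=1}^mh_j' .
$$
Their product is $\prod_{j=1}^mh_jh_j'=\chi_{mk}$. We approximate them by
$$
\tilde g=\sum_{T\subseteq[m]}\hat g_0(T)\prod_{j\in T}g_j,\qquad
\tilde g'=\sum_{T\subseteq[m]}\hat g_0'(T)\prod_{j\in T}\chi_k(x^j)\prod_{j\in[m]\setminus T}g_j' .
$$
The degrees satisfy
$$
\frac{\deg\tilde g}{mk}\le(a_0+\varepsilon_0)(a+\varepsilon_1),\qquad
\frac{\deg\tilde g'}{mk}\le1-(1-a_0'-\varepsilon_0)(1-a'-\varepsilon_1).
$$

If each $g_j,g_j'$ is replaced by $h_j,h_j'$, the approximants become $g_0(h_1,\dots,h_m)$ and $g_0'(h_1,\dots,h_m)\prod_jh_j'$. Every coefficient of $g_0$ and $g_0'$ has modulus at most $1+\varepsilon_0$, so (4) bounds the cost of this replacement. By (5), the vector $(h_1,\dots,h_m)$ has density at most $(1+\varepsilon_1)^m$ with respect to the uniform distribution. Hence both $\|\tilde h-\tilde g\|_1$ and $\|\tilde h'-\tilde g'\|_1$ are at most
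$$
2^m(1+\varepsilon_0)\big((1+\varepsilon_1)^m-1\big)+(1+\varepsilon_1)^m\varepsilon_0 .
$$
Taking $\varepsilon_0$ small, and then $\varepsilon_1$ small in terms of $m$, proves (6).

**Step 3: amplification.** Composing $j$ copies of Step 1 gives the pair $(0.45^j,\,1-0.55^j)$. Exchange its entries and compose $2^j$ copies of the result. This gives the attainable pair
$$
\Big((1-0.55^j)^{2^j},\ 1-(1-0.45^j)^{2^j}\Big).
$$
Its entries are at most $e^{-1.1^j}$ and $0.9^j$, and both tend to zero.

Finally, by (5), changing the signs of both $h$ and $h'$ on a set of measure at most $\varepsilon/2$ makes $\mathbb E\,h=0$. This preserves their product and increases each error by at most $\varepsilon$. ∎

### 3.3 The Lower Bound

Theorem 2 lets a linear model apply any prescribed mean-zero perturbation to the logit of the true class, using features that hide the class. Such a perturbation cannot reduce a convex loss. By Lemma 3, it can reduce $\ell$ to $\underline\ell$.

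*Proof of Theorem 1, Part 2.* Suppose that an efficient learner achieves (3).

**Constants.** By Lemma 2, there are $\kappa>0$ and a rational mixture $P=\sum_i\omega_iP_i$ with
$$
\sum_i\omega_i\underline{\mathsf H}(P_i)=c-3\kappa,\qquad
\Gamma_0:=\sum_i\omega_i\mathsf H(P_i)\ge\Gamma(P,c)-\frac\varepsilon2 .
$$
Choose $z^i\in\mathbb R^K$ with $\sum_yP_i(y)\underline\ell(s_y(z^i))\le\underline{\mathsf H}(P_i)+\kappa$. By Lemma 3, choose mean-zero functions $\Xi_{i,y}$ on a common cube $\{\pm1\}^t$ with
$$
\mathbb E\,\ell\big(s_y(z^i)+\Xi_{i,y}\big)\le\underline\ell(s_y(z^i))+\kappa .
$$
Let $\Lambda$ be a Lipschitz constant of $\ell$, and let $W=\max_{i,y}\sum_T|\hat\Xi_{i,y}(T)|$. Fix $\eta\in(0,\frac12)$ such that
$$
\Lambda KW\big((1+2\eta)^t-1\big)\le\kappa.\tag{7}
$$
With these constants fixed, take any $\delta\in(0,\eta]$ and any $k\ge1/\delta$ large enough for Theorem 2.

**The distribution.** Draw $(I,Y)=(i,y)$ with probability $\omega_iP_i(y)$. Independently, draw $Kt$ noisy parity samples $(A_{jl},B_{jl})$, with $j\in[K]$ and $l\in[t]$, for an unknown set $S$ of size $k$. Put
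$$
C_{jl}=\beta_jB_{jl},\qquad\text{where }\beta_j=1\text{ if }j=Y\text{ and }\beta_j=-1\text{ otherwise}.
$$
The feature vector $X$ lists all products
$$
\mathbf 1\{I=i\}\prod_{l=1}^t\mu_l(A_{jl},C_{jl}),
$$
over all $i$, all $j$, and all multilinear monomials $\mu_1,\dots,\mu_t$ of degree at most $\delta k+1$. Then $Y\sim P$ and $X\in\{-1,0,1\}^d$, with $n\le d=O(n^{2t\delta k})$. Generating $(X,Y)$ from parity samples requires no knowledge of $S$.

**A good linear model exists.** Evaluate the functions of Theorem 2 on the coordinates in $S$, and put
$$
V_{jl}=\tfrac12\big(g(A_{jl})+C_{jl}\,g'(A_{jl})\big),\qquad V_{jl}^\circ=\mathbf 1\{j=Y\}\,h(A_{jl}).
$$
If $B_{jl}$ was not flipped, then $\frac12(h+C_{jl}h')=\frac12(1+\beta_j)h=V_{jl}^\circ$. A flip changes this value by one. Therefore, conditionally on $(I,Y)$, the pairs $(V_{jl},V_{jl}^\circ)$ are independent and
$$
\mathbb E|V_{jl}-V_{jl}^\circ|\le\delta+\eta\le2\eta .
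$$

The predictor with coordinates
$$
f_j=z^I_j-\Xi_{I,j}(V_{j1},\dots,V_{jt})
$$
is a linear function of $X$. Let $f^\circ$ be the same expression with $V^\circ$ in place of $V$.

Since $\Xi_{i,j}(0)=\mathbb E\,\Xi_{i,j}=0$, the vector $f^\circ$ differs from $z^I$ only in coordinate $Y$. In that coordinate, the argument of $\Xi_{I,Y}$ is uniform on $\{\pm1\}^t$, because $\mathbb E\,h=0$. Hence
$$
\mathbb E\,\ell(s_Y(f^\circ))=\sum_{i,y}\omega_iP_i(y)\,\mathbb E\,\ell\big(s_y(z^i)+\Xi_{i,y}\big)\le c-\kappa .
$$
By (4) and (7), replacing $f^\circ$ by $f$ costs at most $\kappa$. Thus $\mathrm{OPT}\le c$, and the learner has expected risk at most $\Gamma_0-\varepsilon/2$.

**Uniform signs admit no good predictor.** Suppose instead that each $B_{jl}$ is uniform and independent of $A_{jl}$. Then $X$ and $Y$ are conditionally independent given $I$, so every predictor has risk at least $\Gamma_0$.

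**Recovering $S$.** Let $r$ be the map of Lemma 1 with accuracy $\varepsilon/4$. Run the learner and record the loss of $r\circ\hat f$ on one fresh sample. This loss takes values in a fixed finite set. Its mean is at most $\Gamma_0-\varepsilon/4$ for parity samples and at least $\Gamma_0$ for uniform signs. By Hoeffding's inequality, $O(\log n)$ independent repetitions distinguish the two cases with error probability at most $1/(3n)$.

To decide whether $v\in S$, replace coordinate $v$ of every $A$ by a fresh random sign. If $v\notin S$, the distribution of $(A,B)$ is unchanged. If $v\in S$, then $B$ becomes uniform and independent of $A$. Testing all $v$ recovers $S$ with probability $2/3$ in time $O(n^{2+2Ct\delta k})$, where $C$ depends only on the learner.

None of $C,t,\eta$ depends on $\delta$. Thus, for every $\alpha>0$, the running time is $O(n^{\alpha k})$ once $\delta$ is small and $k$ is sufficiently large. This contradicts Assumption 1. ∎

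## 4 Properties of the Limit

### 4.1 The Optimal Excess Risk

Theorem 1 identifies the entropy gap $\mathsf G$ as the price of efficient learning (proof in Appendix C.1).

**Corollary 1.** *Fix an admissible loss and suppose that Assumption 1 holds.*

1. *The infimum of the $\beta\ge0$ for which an efficient learner guarantees $\mathbb E\,R(\hat f)\le\mathrm{OPT}+\beta$ on all distributions is $\max_P\mathsf G(P)$.*
2. *If $\mathsf L$ is convex and differentiable with $\mathsf L'<0$, this infimum is zero if and only if $\ell$ is convex.*

In particular, within the focal family, the best linear model can be matched efficiently only when $\gamma=0$.

### 4.2 Interplay between $\gamma$, the Number of Classes, and Imbalance

The featureless predictor $P_\gamma^\star$ has risk $\mathsf H(P)$. The next result (proof in Appendix C.2) says when an efficient learner can improve on it.

**Proposition 2.** *Consider the focal-loss with $\gamma>0$, and let $P$ have full support.*

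1. *$\Gamma(P,c)=\mathsf H(P)$ if and only if $c\ge\underline{\mathsf H}(P)$.*
2. *$\mathsf G(P)>0$ if and only if $\min_yP_\gamma^\star(y)<\tau_\gamma$. This always holds when $K>1/\tau_\gamma$.*
3. *If $K=2$ and the minority class has probability $p$, then $\mathsf G(P)>0$ if and only if*
$$
\frac{1-p}p>\frac1{\psi_\gamma(1-\tau_\gamma)}.\tag{8}
$$
*Moreover, $\mathsf G(P)/p\to\Delta_\gamma$ as $p\to0$.*
4. *$\max_P\mathsf G(P)\le\Delta_\gamma$, and this maximum tends to $\Delta_\gamma$ as $K\to\infty$.*

Together with Theorem 1, this gives two regimes.

- **Few classes and mild imbalance ($\mathsf G(P)=0$).** Whenever a linear model improves on $P_\gamma^\star$ by a constant, an efficient learner also improves on it by some constant.
- **Many classes or strong imbalance ($\mathsf G(P)>0$).** A linear model can improve on $P_\gamma^\star$ by the whole of $\mathsf G(P)$, while no efficient learner can guarantee any constant improvement.

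### 4.3 Relationship with the Cross-Entropy

Suppose that $\mathbb E[X\mid Y=y]$ does not depend on $y$. By Jensen's inequality, a constant predictor is then optimal among affine models for every loss that is convex in the logits. This includes the cross-entropy with arbitrary class weights. The focal-loss can still use such features (proof in Appendix C.3).

**Proposition 3.** *Over distributions with $Y\sim P$ and equal class-conditional means, the infimum of $\mathrm{OPT}$ is $\underline{\mathsf H}(P)$.*

Thus $\mathsf G(P)$ is both the most that a linear focal model can gain from features that linear cross-entropy training ignores, and the largest gain that can be entirely hidden from efficient learners.

## 5 Numerical Illustration

The following rounded values come from solving $\psi_\gamma(p)=1$ in (1).

| $\gamma$ | $\tau_\gamma$ | $\Delta_\gamma$ (nats) | Critical ratio in (8) | Smallest $K>1/\tau_\gamma$ |
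|---|---|---|---|---|
| 1 | 0.118 | 0.127 | 37 : 1 | 9 |
| 2 | 0.163 | 0.365 | 81 : 1 | 7 |
| 3 | 0.167 | 0.573 | 345 : 1 | 6 |

## 6 Conclusion

We determined the smallest risk that efficient learners can guarantee against linear models, for the focal-loss and for every other admissible loss. Convexifying the loss and recalibrating is optimal, and the price is a gap between two entropies. The lower bound concerns worst-case feature distributions, and outside the statistical query model it relies on Assumption 1. It remains open to find the optimal degree in Theorem 2, and to identify natural conditions on the features under which the price disappears.

## Appendix A: Proofs for Section 2

### A.1 Proof of Proposition 1

The function $\psi_\gamma$ is positive and bounded on $(0,1)$, and $\mathsf L_\gamma(1)=0$. The loss is therefore admissible. Differentiating (1) gives
$$
\psi_\gamma'(p)=(1-p)^\gamma\Big[\gamma\Big(1-\frac{\gamma p}{1-p}\Big)\log\frac1p-1-2\gamma\Big].
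$$
On $(0,\frac1{1+\gamma})$, the first term in the bracket is a product of positive decreasing functions and falls from $\infty$ to $0$. For larger $p$ it is nonpositive. So $\psi_\gamma$ first increases from $\psi_\gamma(0^+)=1$ and then decreases to $0$. Also $\psi_\gamma(\frac12)=2^{-\gamma-1}(1+\gamma\log2)<1$. This proves the first property.

Let $s_\tau=\log\frac{1-\tau_\gamma}{\tau_\gamma}$. Continue $\ell_\gamma$ beyond $s_\tau$ with slope one. By the first property, the resulting function is convex and lies below $\ell_\gamma$.

Since $\ell_\gamma(s)-s\to0$ as $s\to\infty$, every convex minorant has slopes at most one. It is therefore at most $\ell_\gamma(s_\tau)+s-s_\tau=s-\Delta_\gamma$ for $s\ge s_\tau$. This proves the second property. The third follows from the same limit and from $\ell_\gamma'>1$ on $(s_\tau,\infty)$. ∎

### A.2 Proofs of Lemmas 1–3

*Lemma 1.* Both $\mathsf L$ and $\underline{\mathsf L}$ are nonincreasing and extend continuously to $(0,1]$. Let $q_y(z)=(1-\kappa)\sigma_y(z)+\kappa/K$. If $\sigma_y\le1/K$, then $q_y\ge\sigma_y$. Otherwise both numbers lie in $[1/K,1]$ and differ by at most $\kappa$. For small $\kappa$, replacing $\sigma$ by $q$ therefore raises either loss by at most $\varepsilon/2$.

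The function $\sigma_y$ extends continuously to the compact set of differences $(z_j-z_y)_{j\ne y}\in[-\infty,\infty]^{K-1}$. Finitely many rational thresholds on these differences thus make the oscillation of $q$ on each cell as small as we wish. On each cell, let $r$ be a close rational approximation of $\log q(z_0)$, for one point $z_0$ of the cell. Since $q_y\ge\kappa/K$, uniform continuity gives the required inequalities.

It follows that both entropies are uniform limits of minima of finitely many linear functions. Hence they are continuous. ∎

*Lemma 2.* The mixture of point masses is always feasible, and $\mathsf H$ is concave, so $0\le\Gamma\le\mathsf H$. Monotonicity is immediate, and concatenating mixtures proves joint concavity. Concavity gives continuity in $c>0$.

For the last claim, take a nearly optimal mixture for a slightly smaller value of $c$. Perturb the matrix $(\omega_iP_i(y))$ to a nonnegative rational matrix with the same label marginal, and use continuity of the entropies. ∎

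*Lemma 3.* By Carathéodory's theorem, $\underline\ell(s)$ is the infimum of $\theta\ell(s_1)+(1-\theta)\ell(s_2)$ over convex combinations $\theta s_1+(1-\theta)s_2=s$. Take a nearly optimal combination. Approximate $\theta$ by a multiple of $2^{-t}$ and $s_1-s,\ s_2-s$ by rationals, and then subtract the mean. Since $\ell$ is Lipschitz, the expected loss changes arbitrarily little. ∎

## Appendix B: Proofs for Section 3

### B.1 Proof of Theorem 1, Part 1

Draw $M$ samples. Let $\hat P$ be their label distribution, and let $\hat R$ and $\hat{\underline R}$ be the empirical risks for $\ell$ and $\underline\ell$. With $r$ as in Lemma 1, the learner proceeds as follows.

1. Find an affine $f_0$ that minimizes $\hat{\underline R}$ to within $\varepsilon$.
2. Group the samples by the cell that contains $f_0(X)$.
3. On each cell, let $\hat f$ be the value in the finite range of $r$ with the smallest empirical $\ell$-loss.

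**Running time.** Only the first step needs an argument, and it is trivial if $\underline\ell\equiv0$. Otherwise, the slope of $\underline\ell$ has a finite positive limit at $+\infty$. For any $\varepsilon'>0$, the maximum of $0$ and finitely many rational lines of positive slope then approximates $\underline\ell$ within $\varepsilon'(1+\underline\ell)$.

Next, $s_y(z)$ is the maximum of $\sum_{j\ne y}\pi_j(z_j-z_y-\log\pi_j)$ over distributions $\pi$. A given $\pi$ falls short by $D_{\mathrm{KL}}(\pi\|\pi_z)$, where $\pi_z$ is the maximizer. Rounding $\pi_z$ down to multiples of $1/N$ and renormalizing makes this at most $-\log(1-K/N)$. So $s_y$ is uniformly approximated by a maximum of finitely many rational affine functions.

Composing the two approximations turns the first step into a linear program of polynomial size. The optimal value of $\hat{\underline R}$ is at most $\mathsf L(1/K)$, so a small constant $\varepsilon'$ gives additive accuracy $\varepsilon$.

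**Empirical risk.** Fix an affine $f^*$ with $R(f^*)\le\mathrm{OPT}+\varepsilon$. Let $\hat\omega_i$ and $\hat P_i$ be the empirical weight and label distribution of the $i$th occupied cell. Since $r\circ f_0$ is constant on each cell,
$$
\sum_i\hat\omega_i\underline{\mathsf H}(\hat P_i)\le\hat{\underline R}(r\circ f_0)\le\hat{\underline R}(f_0)+\varepsilon\le\hat R(f^*)+2\varepsilon .
$$
By Lemma 1 and (2),
$$
\hat R(\hat f)\le\sum_i\hat\omega_i\mathsf H(\hat P_i)+\varepsilon\le\Gamma\big(\hat P,\hat R(f^*)+2\varepsilon\big)+\varepsilon .
$$
Joint concavity and monotonicity give $\mathbb E\,\hat R(\hat f)\le\Gamma(P,\mathrm{OPT}+3\varepsilon)+\varepsilon$.

**Generalization.** Every possible output takes values in a fixed finite set and depends only on the signs of a constant number of affine functions. The associated loss class is therefore bounded and has $M^{O(d)}$ restrictions to any $M$ points. Symmetrization gives
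$$
\mathbb E\big[R(\hat f)-\hat R(\hat f)\big]=O\big(\sqrt{d\log M/M}\big),
$$
which is at most $\varepsilon$ for some $M$ polynomial in $d$. Replacing $\varepsilon$ by $\varepsilon/3$ finishes the proof. ∎

### B.2 Proof of Theorem 1, Part 3

We apply the orthogonality argument of Blum et al. (1994) to the distributions of Section 3.3. Given the learner's constant $C$, choose $\delta\le\min\{\eta,1/(12Ct)\}$. Then $d^{3C}=O(n^{k/2})$.

Let $\mathbb E_S$ denote expectation over $(I,Y,(A_{jl},C_{jl})_{j,l})$ for the set $S$, and let $\mathbb E_0$ denote expectation in the case of uniform signs. The density of the first distribution with respect to the second is
$$
1+D_S=\prod_{j,l}\Big(1+(1-2\eta)\beta_jC_{jl}\prod_{v\in S}(A_{jl})_v\Big).
$$
Under $\mathbb E_0$, the functions $D_S$ are pairwise orthogonal, and $\mathbb E_0D_S^2\le2^{Kt}$. For every query $\varphi$, Bessel's inequality gives
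$$
\sum_S(\mathbb E_S\varphi-\mathbb E_0\varphi)^2\le2^{Kt}.
$$
Thus $\mathbb E_0\varphi$ is a valid answer for all but $2^{Kt}d^{2C}$ sets $S$. Let the oracle give this answer whenever it is valid.

Fix the learner's random choices, and consider the run in which every answer is $\mathbb E_0\varphi$. Let $\hat f$ be its output, and let $r$ be the map of Lemma 1 with accuracy $\varepsilon/4$. Append one more query, namely the loss of $r\circ\hat f$ divided by a constant upper bound.

All answers are valid for all but $O(d^{3C})=o\big(\binom nk\big)$ sets $S$. For each remaining set, the learner outputs $\hat f$, and its risk is at least $\Gamma_0-\varepsilon/4-O(d^{-C})$. Risks are nonnegative. Averaging over $S$ and the random choices therefore gives a set $S$ on which the expected risk is at least
$$
\Gamma(P,c)-\tfrac34\varepsilon-o(1)
$$
as $n\to\infty$. This contradicts (3). ∎

## Appendix C: Proofs for Section 4

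If $\mathsf L$ is convex and differentiable with $\mathsf L'<0$, the first-order conditions show that a distribution $Q$ with full support minimizes $\sum_yP(y)\mathsf L(Q(y))$ if and only if
$$
P(y)\propto1/|\mathsf L'(Q(y))|.\tag{9}
$$
For the focal-loss, this is the inverse map of Charoenphakdee et al. (2021). We also use that $\mathsf L_\gamma$ is strictly convex and that $P^\star_\gamma$ is unique with the same support as $P$ (Shah et al., 2026, Proposition 1 and Theorem 1).

### C.1 Proof of Corollary 1

By (2), $\Gamma(P,c)\le c+\max\mathsf G$, so Part 1 of Theorem 1 gives the upper bound. For the lower bound, apply Part 2 with a rational $P$ that nearly maximizes $\mathsf G$ and with $c$ slightly above $\underline{\mathsf H}(P)$. For this $c$, the trivial mixture gives $\Gamma(P,c)=\mathsf H(P)$.

If $\ell$ is convex, then $\mathsf G\equiv0$. Otherwise, choose $Q$ with full support and $\mathsf L(Q(1))>\underline{\mathsf L}(Q(1))$, and define $P$ by (9). Then
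$$
\underline{\mathsf H}(P)\le\sum_yP(y)\underline{\mathsf L}(Q(y))<\sum_yP(y)\mathsf L(Q(y))=\mathsf H(P).\tag{10}
$$
∎

### C.2 Proof of Proposition 2

*Property 1.* If $c\ge\underline{\mathsf H}(P)$, use the trivial mixture. For the converse, let
$$
J(P')=H_\gamma(P',P_\gamma^\star)-\mathsf H(P').
$$
This function is continuous and nonnegative, and by (9) it vanishes only at $P'=P$. Every mixture for $P$ satisfies
$$
\sum_i\omega_iJ(P_i)=\mathsf H(P)-\sum_i\omega_i\mathsf H(P_i).
$$
If $\Gamma(P,c)=\mathsf H(P)$, compactness forces a maximizing sequence of mixtures to concentrate at $P$. Continuity of $\underline{\mathsf H}$ then gives $\underline{\mathsf H}(P)\le c$.

*Property 2.* If some entry of $P_\gamma^\star$ is below $\tau_\gamma$, then (10) holds with $Q=P_\gamma^\star$. Otherwise, let $z^\star=\log P_\gamma^\star$. The functions $\ell_\gamma$ and $\underline\ell_\gamma$ have equal values and derivatives at every $s_y(z^\star)$. So $z^\star$ is a stationary point of the convex function $\sum_yP(y)\underline\ell_\gamma(s_y(z))$, and $\underline{\mathsf H}(P)=\mathsf H(P)$. The last claim follows from $\min_yP^\star_\gamma(y)\le1/K$.

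*Property 3.* Let $q$ be the probability that $P_\gamma^\star$ gives to the minority class. By (9),
$$
\frac{1-p}p=\frac{\mathsf L_\gamma'(q)}{\mathsf L_\gamma'(1-q)}=\frac{\psi_\gamma(q)}{\psi_\gamma(1-q)} .
$$
This ratio is strictly decreasing in $q$, by strict convexity of $\mathsf L_\gamma$. Hence $q\le\frac12$, the condition $q<\tau_\gamma$ is equivalent to (8), and $q\to0$ as $p\to0$.

In the infimum defining $\underline{\mathsf H}(P)$, we may assume that the majority class receives probability at least $\frac12>\tau_\gamma$, since otherwise exchanging the two predictions does not increase the loss. Only the minority loss is then clipped. Therefore
$$
p\big(\mathsf L_\gamma(q)-\underline{\mathsf L}_\gamma(q)\big)\le\mathsf G(P)\le p\,\Delta_\gamma ,
$$
and Proposition 1 gives the limit.

*Property 4.* The upper bound follows from $\mathsf L_\gamma-\underline{\mathsf L}_\gamma\le\Delta_\gamma$. For uniform $P$, symmetry gives $P_\gamma^\star=P$, so $\mathsf G(P)\ge\mathsf L_\gamma(1/K)-\underline{\mathsf L}_\gamma(1/K)\to\Delta_\gamma$. ∎

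### C.3 Proof of Proposition 3

Let $\bar x$ be the common mean. For affine $f$, Jensen's inequality within each class gives
$$
R(f)\ge\sum_yP(y)\,\underline\ell\big(s_y(f(\bar x))\big)\ge\underline{\mathsf H}(P).
$$
Conversely, choose $z$ within $\varepsilon$ of attaining $\underline{\mathsf H}(P)$, and take $\Xi_y$ from Lemma 3 at $s=s_y(z)$. Let $X=-\Xi_Y(U)\,\mathbf e_Y$, with $U$ uniform on $\{\pm1\}^t$ and independent of $Y$. Every class has mean zero, and $f(X)=z+X$ has risk at most $\underline{\mathsf H}(P)+2\varepsilon$. ∎
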